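# Data-Driven Continuous-Time LQR Below the Rank Condition: Convex Programs and the Spectrum of the Riccati Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Integral reinforcement learning (IRL) solves the continuous-time LQR problem under a rank condition that requires $n(n+1)/2+mn$ samples for $n$ states and $m\le n$ inputs. We ask what the recently proposed convex IRL programs compute when this condition fails. We consider noise-free samples with independent Gaussian initial conditions and experiments that are dissipative on average, which holds for long enough intervals under any stabilizing gain. With high probability, and with constants that depend only on the conditioning of the problem, $O(n(r+m))$ samples bound the error by the sum of the eigenvalues of the Riccati matrix beyond the $r$ largest. No regularizer is needed. Hence, the programs are exact if this matrix has rank $r$, and their error decays exponentially in the number of samples per state if the state weight has low rank. We prove that the first sample size has the optimal order for these programs and that the exponential rate is attained. Finally, we give one plant for which no estimator based on measured costs needs fewer samples in order in the worst case, and one for which short, nondissipative intervals restore the quadratic requirement.**

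***Index Terms*—Linear quadratic regulator (LQR), data-driven control, integral reinforcement learning, semidefinite programming, low-rank recovery, sample complexity**

## I. Introduction

Direct data-driven methods compute a controller from measurements without an intermediate model, and the number of samples they need is a basic criterion for choosing among them. Gießler, Thömmes, and Hohmann [1] compare two such methods for the continuous-time LQR problem. The closed-loop (CL) parameterization, which originates in [2], needs $n+m$ samples. The integral reinforcement learning (IRL) parameterization needs

$$d=\tfrac{n(n+1)}{2}+mn$$

samples, because it relies on a regression with $d$ unknowns. The same work introduces three convex programs for IRL data and proves them exact under the rank condition of this regression.

Unlike the regression, these programs contain semidefinite constraints, and they remain meaningful for $T<d$ samples. We ask what they compute in this regime. For well-conditioned Gaussian experiments, the answer is governed by the eigenvalues of the Riccati matrix $P^*$: roughly, every $n$ samples resolve a fixed number of further eigenvalues.

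*Literature Review:* IRL was introduced in [3]. Its off-policy versions, policy iteration [4] and value iteration [5], assume the rank condition. The critic-free iteration of [6] weakens it when the endpoint matrices of the samples are linearly dependent, but still needs $d$ samples in the experiments considered here (Remark 1). In [7], the regression is made smaller by an explicit projection of the state, whereas the programs below receive no subspace, rank, or penalty. A statistical gap between model-based and model-free methods is established in [8]. For linear programs built from sampled Bellman inequalities, [9], [10] give conditions for boundedness. To our knowledge, no earlier work bounds the error of the programs of [1] for $T<d$.

Our tools come from low-rank recovery. Positive semidefiniteness can replace a nuclear norm penalty, as shown for rank one in [11], [12] and for approximately low rank in [13]. These results state that a feasible set is essentially a single point. They do not apply directly, since the IRL feasible set contains both $P=0$ and $P^*$ for all data, and since the trace is maximized. We combine the null space property of [13], obtained by the small-ball method [14], with a certificate constructed from the optimal closed loop. We also use the known eigenvalue decay of Lyapunov and Riccati solutions [15], [16], and the ellipsoid fitting theorem of [17], whose sharp form is proved in [18], [19].

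### A. Contributions

We make three contributions. The constants depend on a conditioning bound $\kappa$, and $s$ counts the directions in which the experiment is not dissipative. Both are defined in Section III-B, where experiments with $s=0$ are given.

1. For arbitrary noise-free data, the three programs have the same value, which is an upper bound on the optimal cost. For Gaussian experiments with $T\ge Cn(r+m+s)$, their error is at most $C\sum_{j>r}\lambda_j(P^*)$ with high probability.
2. For the same experiments, exactness requires $T\ge n(r+m)-r(r-1)/2$ if $P^*$ has rank $r\geq 1$. For $Cn(m+s+\log n)\le T\le n^2/64$, the error of the value lies between two eigenvalues of $P^*$ with index of order $T/n$, up to factors polynomial in $n$.
3. We construct a plant for which the interval length decides between linear and quadratic sample complexity. For another plant, the programs are order-optimal among all estimators that access the state weight only through measured costs.

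Table I compares the sample sizes.

**TABLE I.** Samples for Gaussian experiments with $s=0$ and fixed $\kappa$.

| Task | IRL regression [4], [5] | Convex IRL programs |
|---|---|---|
| Exact $P^*$ of rank $n$ | $d$ | $d$ |
| Exact $P^*$ of rank $r\geq1$ | $d$ | $\Theta(n(r+m))$ |
| Relative cost error $\varepsilon\le\frac12$, $\operatorname{rank}Q\le p$ | $d$ | $O(n(p+m)\log(1/\varepsilon))$ |

### B. Paper Organization

Section II recalls the programs. Section III studies them without the rank condition and specifies the experiments. Upper and lower bounds are derived in Sections IV and V. Section VI discusses their scope, and Section VII concludes.

### C. Notation

The symmetric $n\times n$ matrices are denoted by $\mathbb S^n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. The positive constants $c$ and $C$ may change from line to line. They depend only on $\kappa$, and in particular not on $n$, $m$, $r$, or $T$.

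## II. Preliminaries

### A. Linear Quadratic Regulator

Consider the system

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad 1\le m\le n, \tag{1}$$

with weights $Q\succeq0$ and $R\succ0$, and let $N=n+m$.

*Assumption 1:* The pair $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable.

We impose Assumption 1 everywhere. If $A_K=A-BK$ is Hurwitz, the cost of $K$ is $J(K)=\operatorname{tr}P_K$, where $A_K^\top P_K+P_KA_K+Q+K^\top RK=0$. Its minimum $J^*=\operatorname{tr}P^*$ is attained at $K^*=R^{-1}B^\top P^*$, where $P^*\succeq0$ solves

$$A^\top P+PA-PBR^{-1}B^\top P+Q=0. \tag{2}$$

We abbreviate

$$A_*=A-BK^*,\qquad L=\begin{bmatrix}I\\-K^*\end{bmatrix},\qquad \tau_r=\sum_{j>r}\lambda_j(P^*).$$

### B. Convex Programs under the IRL Parameterization

The $i$th sample is computed from a trajectory $z_i=(x_i,u_i)$ of (1) on $[0,\delta]$ as

$$\Gamma_i=\int_0^\delta z_iz_i^\top dt=\begin{bmatrix}\Gamma_i^{xx}&\Gamma_i^{xu}\\(\Gamma_i^{xu})^\top&\Gamma_i^{uu}\end{bmatrix},\qquad \Gamma_i^{\Delta x}=x_ix_i^\top\Big|_0^\delta. \tag{3}$$

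Integrating the derivative of $x_i^\top Px_i$ gives, for all $P\in\mathbb S^n$,

$$\langle P,\Gamma_i^{\Delta x}\rangle=\langle\mathcal A(P),\Gamma_i\rangle,\qquad \mathcal A(P)=\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}. \tag{4}$$

The rank condition states that the pairs $(\Gamma_i^{xx},\Gamma_i^{xu})$ span the $d$-dimensional space $\mathbb S^n\times\mathbb R^{n\times m}$.

The first program of [1, Sec. VI-B] is

$$J_T=\sup_{P,W,Z}\ \operatorname{tr}P \tag{5a}$$
$$\text{s.t.}\quad\langle P,\Gamma_i^{\Delta x}\rangle+\langle Q-Z,\Gamma_i^{xx}\rangle-2\langle W,\Gamma_i^{xu}\rangle=0,\quad i=1,\dots,T, \tag{5b}$$
$$M=\begin{bmatrix}Z&W\\W^\top&R\end{bmatrix}\succeq0,\qquad P\succeq0, \tag{5c}$$

with gain $K=R^{-1}W^\top$. The second program has variables $(P,H,K^+)$ and turns into (5) under $Z=H+Q$ and $W=(K^+)^\top R$. The third program assigns weights $\nu\in\mathbb R^T$ to the samples. With $Y=\sum_i\nu_i\Gamma_i^{xx}$ and $U=\sum_i\nu_i(\Gamma_i^{xu})^\top$, it reads

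$$\inf_{\nu,S}\ \operatorname{tr}(QY)+\operatorname{tr}S \tag{6a}$$
$$\text{s.t.}\quad\begin{bmatrix}S&R^{1/2}U\\U^\top R^{1/2}&Y\end{bmatrix}\succeq0, \tag{6b}$$
$$\Lambda=-I-\textstyle\sum_i\nu_i\Gamma_i^{\Delta x}\succeq0, \tag{6c}$$

with gain $K_\nu=-UY^{-1}$.

By (4), the left-hand side of (5b) equals $\langle E,\Gamma_i\rangle$, where

$$E=\mathcal A(P)+\operatorname{diag}(Q,R)-M. \tag{7}$$

The rank condition forces $E=0$. For all data, $P^*$ is feasible with $E=0$ and $M^*=[K^*\ \ I]^\top R\,[K^*\ \ I]$. Note that $M^*L=0$.

## III. The Programs Without the Rank Condition

This section first treats arbitrary data and then introduces the experiments used in the rest of the paper.

### A. Arbitrary Data

*Proposition 1:* Let the samples be generated by any trajectories of (1).

1. At every feasible point of (6), $Y\succ0$, the gain $K_\nu$ is stabilizing, and $J(K_\nu)\le\operatorname{tr}(QY)+\operatorname{tr}S$. Moreover,
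$$\operatorname{tr}(QY)+\operatorname{tr}S-J^*\ge\langle\Lambda,P^*\rangle+\|R^{1/2}(U+K^*Y)Y^{-1/2}\|_F^2. \tag{8}$$
2. Programs (5) and (6) have the same value $J_T\in[J^*,\infty]$. If it is finite, (5) has a maximizer.

*Proof:* By (4),

$$AY+YA^\top+BU+U^\top B^\top=-I-\Lambda. \tag{9}$$

As observed in [1], $Yv=0$ implies $Uv=0$ by (6b), and then $v=0$ by (9). For $K=K_\nu$, (9) becomes $A_KY+YA_K^\top=-I-\Lambda$. Hence, $A_K$ is Hurwitz, and the inner product with $P_K$ gives $J(K)\le\langle Q+K^\top RK,Y\rangle$. This is at most the objective, since $R^{-1/2}SR^{-1/2}\succeq UY^{-1}U^\top$.

Summing (5b) with weights $\nu_i$ yields

$$\operatorname{tr}(QY)+\operatorname{tr}S-\operatorname{tr}P=\langle\Lambda,P\rangle+\left\langle M,\begin{bmatrix}Y&U^\top\\U&R^{-1/2}SR^{-1/2}\end{bmatrix}\right\rangle. \tag{10}$$

At $(P^*,M^*)$, this gives (8).

Program (5) is the Lagrange dual of (6). If (6) is feasible, doubling $\nu$ and enlarging $S$ makes it strictly feasible, and claim 2 follows from strong duality [20].

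If (6) is infeasible, no $\nu$ makes both $Y$ and $-\sum_i\nu_i\Gamma_i^{\Delta x}$ positive definite. By separation, there are $P,Z\succeq0$, not both zero, with $\langle P,\Gamma_i^{\Delta x}\rangle=\langle Z,\Gamma_i^{xx}\rangle$ for all $i$. If $P=0$, then $Zx_i(t)\equiv0$ for all $i$, and we may replace $(P,Z)$ by $(Z,0)$. Thus, (5) is unbounded along $(P,0,Z)$. ∎

The programs therefore give a valid cost certificate for any number of samples. It remains to determine when this certificate is finite and how tight it is.

### B. Gaussian Experiments

We let the input be produced by a linear generator, so that

$$\dot z_i=Fz_i,\qquad z_i(0)=\xi_i,$$

where the first $n$ rows of $F$ are $[A\ \ B]$ and the $\xi_i\sim\mathcal N(0,I_N)$ are independent. For $E\in\mathbb S^N$,

$$\langle E,\Gamma_i\rangle=\delta\,\xi_i^\top\mathcal S(E)\xi_i,\qquad \mathcal S(E)=\frac1\delta\int_0^\delta e^{F^\top t}Ee^{Ft}dt. \tag{11}$$

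*Assumption 2:* For some $\kappa\ge2$ and all $E\in\mathbb S^N$,

$$\|[A\ \ B]\|\le\kappa,\qquad\|K^*\|\le\kappa,\qquad\int_0^\infty\|e^{A_*t}\|^2dt\le\kappa, \tag{12a}$$
$$\frac1\delta\int_0^\delta\|e^{Ft}\|^2dt\le\kappa,\qquad\|E\|_F\le\kappa\|\mathcal S(E)\|_F. \tag{12b}$$

Assumption 2 is in force from now on. It holds for some $\kappa$ whenever $\mathcal S$ is invertible. In each of the three matrix norms, it bounds by $\kappa$ the operator $\mathcal S$ and the inverses of $X\mapsto A_*X+XA_*^\top$ and $X\mapsto A_*^\top X+XA_*$.

*Definition 1:* The mean dissipation of the experiment is

$$\Omega=-\tfrac1\delta\,\mathbb E\,\Gamma_i^{\Delta x}, \tag{13}$$

and $s$ is the number of eigenvalues of $\Omega$ below $1/\kappa$.

*Lemma 1:* The following experiments satisfy (12b).

1. Let $u$ be constant on each interval, and let $a\delta\le1/3$ for $a=\|[A\ \ B]\|$. Then (12b) holds for all $\kappa\geq2$, and $\|\Omega+A+A^\top\|\le3a^2\delta$.
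2. Let $A-BK_0$ be Hurwitz and $u(t)=-K_0x(t)+e^{-t}(u(0)+K_0x(0))$. Then $F$ is Hurwitz. If $\|e^{F\delta}\|\le1/2$, then (12b) holds and $s=0$ for all $\kappa\ge\max\{3\delta\|F\|,\,2\delta,\,\sup_{t\geq0}\|e^{Ft}\|^2\}$.

Appendix A contains the proof. The first experiment needs no stabilizing gain and suits plants that are dissipative in most directions. The second applies to every stabilizable plant and uses the same prior knowledge as policy iteration.

*Remark 1:* For $E\ne0$, (11) is a nonzero quadratic form in $\xi_i$. Hence, $(\Gamma_i^{xx},\Gamma_i^{xu})$ almost surely avoids any fixed proper subspace, and the rank condition holds almost surely if and only if $T\ge d$. Since

$$L^\top\mathcal A(X)L=A_*^\top X+XA_*, \tag{14}$$

the map $\mathcal A$ is injective, so $\Gamma_i^{\Delta x}$ also avoids any fixed proper subspace. The condition in [6], which requires $mn$ samples beyond the dimension of the span of the $\Gamma_i^{\Delta x}$, therefore needs $T\ge d$ as well.

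## IV. Recovery from Few Samples

This section proves the upper bound. We use repeatedly that a symmetric matrix whose quadratic form vanishes on a subspace of codimension $j$ has rank at most $2j$.

### A. Null Space Property and Certificate

The first lemma is a variant of the null space property in [13].

*Lemma 2:* There are universal constants $c_0,C_0>0$ such that, for $T\ge N$, with probability at least $1-3e^{-c_0N}$, all $H\in\mathbb S^N$ satisfy

$$\|H\|_F+|\operatorname{tr}H|\le C_0\Big(\frac1T\sum_i|\xi_i^\top H\xi_i|+\sqrt{N/T}\,\|H\|_*\Big).$$

A proof is included in Appendix B. The event of Lemma 2 depends only on the $\xi_i$. All results of this section therefore hold on it simultaneously for all plants and weights that satisfy Assumptions 1 and 2.

Let $\bar\Gamma=\mathbb E\,\Gamma_i/\delta$, so that $\|\bar\Gamma\|\le\kappa$ and $\langle E,\bar\Gamma\rangle=\operatorname{tr}\mathcal S(E)$. Fix $0\le r\le n$, and let $\Pi$ be the orthogonal projection onto the complement of $r$ leading eigenvectors of $P^*$. Then $\langle\Pi,P^*\rangle=\tau_r$. The next lemma constructs a Gramian of the optimal closed loop that is close to a multiple of the mean of the data.

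*Lemma 3:* Let $q=r+m+s$ and $\gamma=2\kappa$. There are $Y_0\succeq cI$ and $\Pi\preceq\Lambda_0\preceq C\Pi$ with

$$A_*Y_0+Y_0A_*^\top=-I-\Lambda_0,\qquad\|LY_0L^\top-\gamma\bar\Gamma\|_F\le C\sqrt q. \tag{15}$$

*Proof:* Let $\bar X$ and $\bar U$ be the upper left and lower left blocks of $\bar\Gamma$. By (4),

$$\Omega=-(A\bar X+\bar XA^\top+B\bar U+\bar U^\top B^\top).$$

Hence, $\|\Omega\|\le C$, and $\Omega+A_*\bar X+\bar XA_*^\top$ has rank at most $2m$.

Let $\Omega_+$ be obtained from $\Omega$ by raising all eigenvalues below $1/\kappa$ to $1/\kappa$. Then $\gamma\Omega_+\succeq2I$, so $\Lambda_0=\Pi(\gamma\Omega_+-I)\Pi$ satisfies the claimed bounds. Define $Y_0\succeq0$ by the equation in (15). Then $\|Y_0\|\le C$, and testing the equation with an eigenvector of $Y_0$ gives $Y_0\succeq I/(2\|A_*\|)$.

The matrix $Y_1=Y_0-\gamma\bar X$ satisfies

$$-(A_*Y_1+Y_1A_*^\top)=(I+\Lambda_0-\gamma\Omega_+)+\gamma(\Omega_+-\Omega)+\gamma(\Omega+A_*\bar X+\bar XA_*^\top).$$

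The quadratic form of the first term vanishes on $\operatorname{im}\Pi$. The three terms thus have ranks at most $2r$, $s$, and $2m$, and their spectral norms are at most $C$. Consequently, $\|Y_1\|_F\le C\sqrt q$.

Finally, $Y_1$ is the upper left block of $LY_0L^\top-\gamma\bar\Gamma$. Each other block has spectral norm at most $C$ and rank at most $m$. ∎

### B. Error Bound

*Theorem 1:* Let $0\le r\le n$, $q=r+m+s$, and $T\ge Cnq$. On the event of Lemma 2, every $(P,W,Z)$ that satisfies (5c) and $\operatorname{tr}P\ge J^*$ obeys

$$\|P-P^*\|_*+\|W-P^*B\|_*\le C(\tau_r+\sqrt q\,\eta), \tag{16}$$

where $\eta=\frac1{T\delta}\sum_i|\langle E,\Gamma_i\rangle|$ measures the violation of (5b). In particular, (6) is feasible, and the gain $K$ of every maximizer of (5) satisfies

$$J_T-J^*+\|R(K-K^*)\|_*\le C\tau_r. \tag{17}$$

*Proof:* Let $\Delta=P-P^*$ and $M_0=L^\top ML\succeq0$. By (7), $E=\mathcal A(\Delta)+M^*-M$. Using (14) and $M^*L=0$, we obtain

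$$L^\top EL=A_*^\top\Delta+\Delta A_*-M_0. \tag{18}$$

Put $\beta=\eta+\sqrt{n/T}\,\|E\|_*$. Lemma 2 with $H=\mathcal S(E)$ and (12b) give

$$\|E\|_F+|\langle E,\bar\Gamma\rangle|\le C\beta. \tag{19}$$

We first bound the parts of $P$ and $M$ that vanish, or nearly vanish, at the true solution. By (15) and (19), $|\langle LY_0L^\top,E\rangle|\le C\sqrt q\,\beta$. The inner product of (18) with $Y_0$ therefore yields

$$\operatorname{tr}\Delta+\langle\Lambda_0,P\rangle+\langle Y_0,M_0\rangle=\langle\Lambda_0,P^*\rangle-\langle LY_0L^\top,E\rangle\le C(\tau_r+\sqrt q\,\beta).$$

All three terms on the left are nonnegative. With $\Delta_0=\Pi\Delta\Pi$, we have $\|\Delta_0\|_*\le\langle\Pi,P\rangle+\tau_r$, and thus

$$\|\Delta_0\|_*+\|M_0\|_*\le C(\tau_r+\sqrt q\,\beta). \tag{20}$$

Next, we show that $E$ is close to a matrix of low rank. The difference $\Delta-\Delta_0$ has rank at most $2r$. The quadratic form of $E-\operatorname{diag}(L^\top EL,0)$ vanishes on $\operatorname{im}L$, so this matrix has rank at most $2m$. By (18), $E$ differs from

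$$E_0=\operatorname{diag}(A_*^\top\Delta_0+\Delta_0A_*-M_0,\ 0)$$

by a matrix of rank at most $4r+2m\le4q$. The $4q$ largest singular values of $E$ sum to at most $2\sqrt q\,\|E\|_F$. By the Eckart–Young–Mirsky theorem, the remaining ones sum to at most $\|E_0\|_*$. Together with (19) and (20),

$$\|E\|_*\le C(\tau_r+\sqrt q\,\eta)+C\sqrt{nq/T}\,\|E\|_*.$$

For a large enough constant in $T\ge Cnq$, the last term is at most $\|E\|_*/2$. Hence, $\|E\|_*$, $\sqrt q\,\beta$, and $\|M_0\|_*$ are all at most $C(\tau_r+\sqrt q\,\eta)$.

Solving (18) for $\Delta$ gives the same bound for $\|\Delta\|_*$. The upper right block of $E$ is $PB-W$, so $W-P^*B=\Delta B-(PB-W)$, which proves (16). For feasible points of (5), $\eta=0$, and the remaining claims follow from Proposition 1. ∎

*Remark 2:* Program (5) uses $Q$ only through the sample costs $\langle Q,\Gamma_i^{xx}\rangle$, which may be measured. Suppose their mean absolute error is at most $\delta\eta_0$, and (5b) is relaxed to a mean absolute violation of at most $\delta\eta_0$. Then $P^*$ remains feasible, and maximizers satisfy (16) with $\eta\le2\eta_0$.

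### C. Low-Rank State Weights

If $Q$ penalizes few outputs, $P^*$ typically has full rank, but its eigenvalues decay. The following form of this known fact [15], [16] is proved in Appendix C.

*Lemma 4:* If $\operatorname{rank}Q\le p$, then $\tau_r\le CJ^*e^{-cr/(p+m)}$.

*Corollary 1:* The following statements hold on the event of Lemma 2.

1. If $\operatorname{rank}P^*\le r$ and $T\ge Cn(r+m+s)$, then $J_T=J^*$, and every maximizer of (5) yields $P^*$ and $K^*$.
2. If $\operatorname{rank}Q\le p$ and $T\ge Cn(m+s)$, the left-hand side of (17) is at most
$$CJ^*\exp\Big(-\frac{cT}{n(p+m)}\Big).$$

*Proof:* The first claim is Theorem 1 with $\tau_r=0$. For the second, choose $r=\min\{n,\lfloor cT/n\rfloor\}$ and apply Lemma 4. ∎

By Proposition 1, program (6) thus provides a stabilizing gain with $J(K_\nu)\le(1+\varepsilon)J^*$, $\varepsilon\le\frac12$, from $O(ns+n(p+m)\log(1/\varepsilon))$ samples.

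## V. Lower Bounds

This section examines whether the ingredients of Theorem 1 are necessary.

### A. Exactness

*Theorem 2:* Let $r=\operatorname{rank}P^*\ge1$. If $T<n(r+m)-r(r-1)/2$, then $J_T>J^*$ almost surely.

*Proof:* Suppose $J_T=J^*$, and take a minimizing sequence $\nu^j$ of (6). By (6c), $\|\nu^j\|$ is bounded away from zero. By (8),

$$\langle\Lambda_j,P^*\rangle\to0,\qquad\|U_j+K^*Y_j\|_F^2\le o(1)\|Y_j\|.$$

Divide by $\|\nu^j\|$ and pass to a subsequence. We obtain a unit vector $\nu$ and a number $t\ge0$ such that $U=-K^*Y$, and such that $\Lambda'=-tI-\sum_i\nu_i\Gamma_i^{\Delta x}\succeq0$ satisfies $\langle\Lambda',P^*\rangle=0$. Hence, $\Lambda'P^*=0$ and $A_*Y+YA_*^\top=-tI-\Lambda'$.

These conditions confine $(Y,U)$ to a deterministic subspace $\mathcal F$ of dimension at most $1+(n-r)(n-r+1)/2$. The hypothesis gives $T\le d-\dim\mathcal F$. By Remark 1 and induction, the samples are almost surely linearly independent modulo $\mathcal F$. This contradicts $\nu\ne0$. ∎

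For $r=n$, the bound equals $d$. For $s=0$, Theorem 2 and Corollary 1 show that exactness takes $\Theta(n(r+m))$ samples.

### B. The Error Follows the Spectrum

By (8), a small error requires $\Lambda$ to nearly annihilate the leading eigenvectors of $P^*$. The next lemma, proved in Appendix D, limits how well $T$ weights can achieve this.

*Lemma 5:* Let $4T/n\le k\le n/8$, and let $V\in\mathbb R^{n\times k}$ be fixed with orthonormal columns. There is a matrix $V'$ with orthonormal columns and $V^\top V'=0$ for which the following holds with probability at least $1-CTe^{-ck}$. For all $\nu$, with $w=\delta\max_i|\nu_i|$ and $\Gamma_\nu=\sum_i\nu_i\Gamma_i^{\Delta x}$,

$$\|V'^\top\Gamma_\nu V\|_F\ge cw\sqrt{nk},\qquad\|\Gamma_\nu\|\le Cwnk.$$

*Theorem 3:* Let $k$ be an integer with $4T/n\le k\le n/8$. With probability at least $1-CTe^{-ck}$,

$$J_T-J^*\ge\frac{c}{nk}\,\lambda_k(P^*).$$

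*Proof:* Apply Lemma 5 to $k$ leading eigenvectors of $P^*$, and let $\nu$ be feasible for (6). Since $\Gamma_\nu=-I-\Lambda$, we have $1+\|\Lambda\|\le Cwnk$ and $V'^\top\Lambda V=-V'^\top\Gamma_\nu V$. Thus,

$$cw^2nk\le\|\Lambda V\|_F^2\le\|\Lambda\|\operatorname{tr}(V^\top\Lambda V)\le Cwnk\operatorname{tr}(V^\top\Lambda V).$$

This gives $\operatorname{tr}(V^\top\Lambda V)\ge cw\ge c/(nk)$. The claim follows from (8) and $P^*\succeq\lambda_k(P^*)VV^\top$. ∎

*Corollary 2:* If $Cn(m+s+\log n)\le T\le n^2/64$, then with probability at least $1-C/n$,

$$\frac{c}{n^2}\,\lambda_{\lceil4T/n\rceil}(P^*)\ \le\ J_T-J^*\ \le\ Cn\,\lambda_{\lceil cT/n\rceil}(P^*).$$

*Proof:* Use Theorem 3 with $k=\lceil4T/n\rceil$, and Theorem 1 with $r=\lfloor cT/n\rfloor$ and $\tau_r\le n\lambda_{r+1}(P^*)$. ∎

*Remark 3:* The exponential rate in Corollary 1 is attained. Let $De_1=0$, $De_{j+1}=e_j/2$, and

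$$A=(D-I)(D+I)^{-1},\qquad B=e_1,\qquad R=1.$$

Then $\|A\|\le3$ and

$$A^\top X+XA=-2(D+I)^{-\top}(X-D^\top XD)(D+I)^{-1}.$$

The choice $X=I$ gives $A+A^\top\preceq-\frac23I$. For $X=\operatorname{diag}(4^{1-j})$, we have $X-D^\top XD=e_1e_1^\top$. Hence, $Q=e_1e_1^\top-A^\top X-XA\succeq0$ has rank at most two, and $P^*=X$. The first experiment of Lemma 1 with $\delta=1/100$ has $\kappa=4$ and $s=0$. For $Cn\log n\le T\le n^2/64$, Corollary 2 yields $e^{-CT/n}\le J_T-J^*\le e^{-cT/n}$ with probability at least $1-C/n$.

### C. Interval Length

To show that $s$ cannot be omitted from Theorem 1, we use the following result.

*Theorem 4 ([17, Th. 1.2]):* There are universal constants $\alpha_0,C_1>0$ with the following property. For $j\le\alpha_0\ell^2$ independent standard Gaussian vectors $y_1,\dots,y_j\in\mathbb R^\ell$, with probability at least $1-C_1/j$ there is $\Sigma\succeq0$ such that $y_i^\top\Sigma y_i=1$ for all $i$.

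*Proposition 2:* Let $n=2\ell+1$, $B=e_1$, $Q=e_1e_1^\top$, $R=1$, and

$$A=\operatorname{diag}(-1,\ A_0\otimes I_\ell),\qquad A_0=\begin{bmatrix}-1&4\\0&-1\end{bmatrix}.$$

The following statements hold with universal constants and with probability at least $1-C/n^2$.

1. For $\delta\le1$, any input generator, and $T\le cn^2$, we have $J_T=\infty$.
2. For $\delta=4$, $u(t)=e^{-t}u(0)$, and $T\ge Cn$, every maximizer of (5) yields $P^*$ and $K^*$.

*Proof:* Let $\delta\le1$. Then $\|e^{A_0\delta}\|\ge e^{-\delta}(1+2\delta)>1$ and $\det e^{A_0\delta}<1$. Hence, some unit vector $v$ satisfies $\|e^{A_0^\top\delta}v\|=1$. The matrix

$$e^{A_0^\top\delta}vv^\top e^{A_0\delta}-vv^\top$$

has trace zero, so it equals $\mu(v_+v_+^\top-v_-v_-^\top)$ for some $\mu\geq0$ and orthonormal $v_\pm$.

Let $y_i$ consist of the last $2\ell$ entries of $x_i(0)$. The $2T$ vectors $y_i^\pm=(v_\pm^\top\otimes I_\ell)y_i$ are independent and standard Gaussian. Add independent vectors until $j=\lfloor\alpha_0\ell^2\rfloor$, and take $\Sigma$ from Theorem 4. Then $P=\operatorname{diag}(0,vv^\top\otimes\Sigma)\succeq0$ is nonzero, and

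$$\langle P,\Gamma_i^{\Delta x}\rangle=\mu\big((y_i^+)^\top\Sigma y_i^+-(y_i^-)^\top\Sigma y_i^-\big)=0.$$

Thus, (5) is unbounded along $(P,0,0)$.

For claim 2, note that $P^*=(\sqrt2-1)e_1e_1^\top$ and $\|e^{Ft}\|\le e^{-t}(1+4t)$. Lemma 1 with $K_0=0$ gives $s=0$ with a universal $\kappa$, and Corollary 1 applies with $r=1$. ∎

Claim 1 includes the first experiment of Lemma 1 with $\delta=1/15$, for which $\kappa$ is also universal.

### D. Arbitrary Estimators

We now consider estimators that, like (5), access $Q$ only through the sample costs. They may know $(A,B)$ and the complete trajectories.

*Theorem 5:* Let $A=-I$, $B=e_1$, $R=1$, and $1\le r\le n/2$, and let $u$ be constant on each interval. With probability at least $1-4T/(nr)$, there are weights $0\preceq Q_\pm\preceq I$ with identical sample costs such that

$$\operatorname{rank}P_\pm^*\le r,\qquad\|K_+^*-K_-^*\|\ge1/14.$$

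*Proof:* We have $x_i(t)=e^{-t}x_i(0)+(1-e^{-t})u_ie_1$. Let $\alpha=\int_0^\delta e^{-2t}dt$, and note that $\int_0^\delta(1-e^{-t})e^{-t}dt\le\alpha$. The upper right $r\times(n-r)$ block of $\Gamma_i^{xx}$ therefore equals $\alpha\Theta a_ig_i^\top$, where $a_i$ and $g_i$ are independent standard Gaussian vectors and $\Theta=\operatorname{diag}(\theta,1,\dots,1)$ with $1\le\theta\le\sqrt2$.

Let $H$ be the projection of an independent standard Gaussian $r\times(n-r)$ matrix onto the orthogonal complement of all $a_ig_i^\top$. Conditionally on the data, put $h_j=\mathbb E\|e_j^\top H\|^2$. Then $h_j\le n-r$ and $\sum_jh_j\ge r(n-r)-T$. The $h_j$ are identically distributed, so $\mathbb E(n-r-h_1)\le T/r$. By Markov's inequality, $h_1\ge(n-r)/2\ge n/4$ with probability at least $1-4T/(nr)$.

Jensen's inequality and the Gaussian norm bound [21], [22] give, conditionally on the data,

$$\mathbb E\|H\|^2\le(\sqrt r+\sqrt{n-r})^2+1\le2n+1.$$

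Hence, some realization $H\ne0$ satisfies $\|e_1^\top H\|^2\ge\|H\|^2/10$. Define

$$X=\frac1{\|\Theta^{-1}H\|}\begin{bmatrix}0&\Theta^{-1}H\\H^\top\Theta^{-1}&0\end{bmatrix}.$$

Then $\langle X,\Gamma_i^{xx}\rangle=0$ for all $i$, $\|X\|=1$, and $\|Xe_1\|\ge1/\sqrt{20}$. Let $Q_\pm$ be the positive and negative parts of $X$. They have rank at most $r$ and identical sample costs.

Equation (2) reads $Q=2P^*+P^*e_1e_1^\top P^*$. Thus, $0\preceq P_\pm^*\preceq Q_\pm/2$, which gives the rank bound. The vectors $b_\pm=(K_\pm^*)^\top$ satisfy $\|b_\pm\|\le1/2$ and $Q_\pm e_1=(2+e_1^\top b_\pm)b_\pm$. It follows that $\|Xe_1\|\le3\|b_+-b_-\|$, which proves the claim. ∎

For $\delta\le1/10$, this plant has $\kappa=2$ and $s=0$ for all $0\preceq Q\preceq I$. With high probability, (5) therefore recovers $K^*$ for all such $Q$ with $\operatorname{rank}P^*\le r$ from $Cnr$ samples. With $T\le nr/8$ samples, with probability at least $1/2$, every estimator has error at least $1/28$ for one of these weights.

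## VI. Discussion

Under the rank condition, the convex programs, policy iteration, and value iteration return the same gain [1]. Below it, the regressions of the two iterations are underdetermined, while the programs can remain accurate. They exploit that $M^*$ has rank $m$ and that $P^*$ is close to a matrix of low rank. The experiment must supply the remaining ingredient, namely a mean Gramian that is dissipative in most directions.

The results have the following limits.

- The constants grow with $\kappa$ and have not been optimized. The bounds are informative for large, well-conditioned problems, and we report no simulations.
- We assume independent restarts and noise-free trajectories. Remark 2 covers only errors in the measured costs.
- For $Q=I$, the eigenvalues of $P^*$ are bounded below by a constant, so Theorem 1 gives no small error for $T\ll n^2$.
- Theorems 2 and 3 bound the cost certified by the programs. The true cost of the returned gain may be smaller.
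- These two theorems do not restrict other methods. If $Q$ is known and CL data are recorded, $n+m$ samples suffice [1].

## VII. Conclusion

We determined how the convex IRL programs behave when their rank condition fails. For well-conditioned, dissipative Gaussian experiments, their sample complexity is governed by the state dimension times the numerical rank of the Riccati matrix plus the number of inputs. For fixed accuracy and fixed numbers of inputs and penalized outputs, it is linear in $n$. Open questions are the removal of the polynomial factors in Corollary 2 and the extension to a single noisy trajectory.

## Appendix

### A. Proof of Lemma 1

In case 1, $\|F\|=a$ and $\|e^{F^\top t}Ee^{Ft}-E\|_F\le(e^{2at}-1)\|E\|_F$. The mean of $e^{2at}-1$ over $[0,\delta]$ is less than $1/2$, which gives (12b). The matrix $\Omega$ is the upper left block of $(I-e^{F\delta}e^{F^\top\delta})/\delta$. Expanding the exponentials yields

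$$\|\Omega+A+A^\top\|\le(e^{2a\delta}-1-2a\delta)/\delta\le3a^2\delta.$$

In case 2, $F$ is block triangular in the coordinates $(x,u+K_0x)$, with diagonal blocks $A-BK_0$ and $-I$. The identity

$$\delta\big(F^\top\mathcal S(E)+\mathcal S(E)F\big)=e^{F^\top\delta}Ee^{F\delta}-E$$

gives $\frac34\|E\|_F\le2\delta\|F\|\,\|\mathcal S(E)\|_F$. Moreover, $\Omega\succeq\frac3{4\delta}I$. ∎

### B. Proof of Lemma 2

All constants in this proof are universal. With probability at least $1-2e^{-t^2/2}$, the singular values of $[\xi_1\ \cdots\ \xi_T]$ lie within $\sqrt N+t$ of $\sqrt T$ [22]. Hence, $\|\frac1T\sum_i\xi_i\xi_i^\top-I\|$ is at most $C\sqrt{N/T}$ in expectation and with probability at least $1-2e^{-N/2}$. This proves the bound on $|\operatorname{tr}H|$.

Let $\|H\|_F=1$ and $\zeta=\xi^\top H\xi$. Then $\mathbb E\zeta^2\ge2$, and $\mathbb E\zeta^4\le81(\mathbb E\zeta^2)^2$ by hypercontractivity [23]. The Paley–Zygmund inequality gives $\mathbb E\phi(\zeta)\ge p_0=1/324$ for $\phi(t)=\min\{|t|,1\}$. Define

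$$\Psi=\sup_{\|H\|_F=1,\ \|H\|_*\le\rho}\Big(\mathbb E\phi(\xi^\top H\xi)-\frac1T\sum_i\phi(\xi_i^\top H\xi_i)\Big).$$

Symmetrization with independent signs $\epsilon_i$ and the contraction principle [21] yield

$$\mathbb E\Psi\le\frac{2\rho}T\,\mathbb E\Big\|\sum_i\epsilon_i\xi_i\xi_i^\top\Big\|\le\frac{2\rho}T\Big(\sqrt T+2\,\mathbb E\Big\|\sum_i(\xi_i\xi_i^\top-I)\Big\|\Big)\le C\rho\sqrt{N/T}.$$

Choose $\rho=c\sqrt{T/N}$ so that $\mathbb E\Psi\le p_0/4$. By the bounded differences inequality, $\Psi\le p_0/2$ with probability at least $1-e^{-p_0^2T/8}$. On this event, every $H$ with $\|H\|_F=1$ satisfies $\|H\|_*>\rho$ or $\frac1T\sum_i|\xi_i^\top H\xi_i|\ge p_0/2$. The claim follows by homogeneity. ∎

### C. Proof of Lemma 4

Let $D=(I+A_*)(I-A_*)^{-1}$. For $X\in\mathbb S^n$,

$$X-D^\top XD=-2(I-A_*)^{-\top}(A_*^\top X+XA_*)(I-A_*)^{-1}.$$

For $X=P^*$, this matrix has rank at most $p+m$. By telescoping, $P^*-(D^k)^\top P^*D^k$ has rank at most $k(p+m)$, so $\tau_{k(p+m)}\le\|D^k\|^2J^*$.

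For $X=\int_0^\infty e^{A_*^\top t}e^{A_*t}dt$, we have $cI\preceq X\preceq\kappa I$, and the same identity gives $D^\top XD\preceq(1-c)X$. Hence, $\|D^k\|^2\le Ce^{-ck}$. Take $k=\lfloor r/(p+m)\rfloor$. ∎

### D. Proof of Lemma 5

Let $\mathcal G=\mathcal S\circ\mathcal A$, so that $\langle X,\Gamma_i^{\Delta x}\rangle=\delta\,\xi_i^\top\mathcal G(X)\xi_i$. By (12) and (14),

$$c\|X\|_F\le\|\mathcal G(X)\|_F\le C\|X\|_F,\qquad\|\mathcal G(X)\|_*\le C\|X\|_*.$$

By duality of the nuclear and spectral norms,

$$\|\Gamma_\nu\|\le C\delta\Big\|\sum_i\nu_i\xi_i\xi_i^\top\Big\|\le Cw\Big\|\sum_i\xi_i\xi_i^\top\Big\|\le Cwnk$$

with probability at least $1-2e^{-N/2}$. This is the second claim.

For the first claim, let $\Phi_0=[I\ \ 0]$ and $\Phi_1=\Phi_0e^{F\delta}$, and set $\mathcal V=\operatorname{im}[\Phi_0^\top V\ \ \Phi_1^\top V]$. Let the columns of $V'$ be an orthonormal basis of

$$\{v:\Phi_0^\top v\perp\mathcal V,\ \Phi_1^\top v\perp\mathcal V\}.$$

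There are at least $n-4k\ge n/2$ of them, and $V^\top V'=0$ because $\Phi_0\Phi_0^\top=I$.

Write $\xi_i=a_i+g_i$ with independent components $a_i\in\mathcal V$ and $g_i\in\mathcal V^\perp$. Since $x_i(0)=\Phi_0\xi_i$ and $x_i(\delta)=\Phi_1\xi_i$,

$$X_i:=\tfrac1\delta V'^\top\Gamma_i^{\Delta x}V=\mathcal B(g_ia_i^\top)$$

for a linear map $\mathcal B$ on $\mathcal V^\perp\otimes\mathcal V$. On this space, $g_ia_i^\top$ has mean zero and identity covariance. Thus, $X_i$ has covariance $\mathcal B\mathcal B^*$. On the other hand, $\langle H,X_i\rangle$ has variance $2\|\mathcal G(X)\|_F^2$, where $X$ is the symmetric part of $V'HV^\top$ and $\|X\|_F^2=\|H\|_F^2/2$. Consequently, $cI\preceq\mathcal B\mathcal B^*\preceq CI$.

We now use a distance argument as in [24]. Fix $i$ and condition on the other samples. Let $\mathcal C$ be $\mathcal B$ followed by the projection onto the orthogonal complement of $\{X_j\}_{j\ne i}$. This complement has dimension at least $nk/2-T\ge nk/4$, so $\|\mathcal C\|\le C$ and $\|\mathcal C\|_F^2\ge cnk$.

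Let $\mathcal C_a$ be the map $g\mapsto\mathcal C(ga^\top)$. Then $\|\mathcal C_a\|\le C\|a\|$. The linear map $a\mapsto\mathcal C_a$, with the Frobenius norm on its range, has Frobenius norm $\|\mathcal C\|_F$ and operator norm at most $C\sqrt n$.

For a linear map $\mathcal T$, a standard Gaussian vector $g$, and $t\ge1$, Gaussian concentration and the Poincaré inequality [21] give

$$\mathbb P\big(\|\mathcal Tg\|<\|\mathcal T\|_F-2t\|\mathcal T\|\big)\le e^{-t^2/2}.$$

Take $t=c\sqrt k$ with $c$ small. We may assume $t\ge1$, since the lemma is otherwise vacuous for large $C$.

Applied to $a_i$, the inequality gives $\|\mathcal C_{a_i}\|_F\ge c\sqrt{nk}$. Also, $\|a_i\|\le C\sqrt k$ except with probability $e^{-ck}$. Applied to $g_i$, it then gives $\|\mathcal C_{a_i}g_i\|\ge c\sqrt{nk}$, because $k\le n$. By a union bound, with probability at least $1-CTe^{-ck}$, every $X_i$ has distance at least $c\sqrt{nk}$ from the span of the others. On this event,

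$$\Big\|\sum_i\nu_iX_i\Big\|_F\ge c\sqrt{nk}\,\max_i|\nu_i|$$

for all $\nu$, which is the first claim. ∎

## References

[1] A. Gießler, F. Thömmes, and S. Hohmann, "Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory," arXiv:2604.27922, 2026.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] D. Vrabie, O. Pastravanu, M. Abu-Khalaf, and F. L. Lewis, "Adaptive optimal control for continuous-time linear systems based on policy iteration," *Automatica*, vol. 45, 2009.

[4] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, 2012.

[5] T. Bian and Z.-P. Jiang, "Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design," *Automatica*, vol. 71, 2016.

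[6] J. Wu, Y. Zhu, and H. Su, "Data-driven critic-free policy iteration for continuous-time linear quadratic regulation," arXiv:2607.08204, 2026.

[7] T. Sadamoto, A. Chakrabortty, and J. Imura, "Fast online reinforcement learning control using state-space dimensionality reduction," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[8] S. Tu and B. Recht, "The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint," in *Proc. COLT*, 2019.

[9] L. Falconi, A. Martinelli, and J. Lygeros, "Data-driven optimal control via linear programming: Boundedness guarantees," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[10] A. Martinelli, L. Pezzetti, N. Schmid, F. Dörfler, and J. Lygeros, "Bounded linear programs for data-driven optimal control via moment-matching," arXiv:2608.24709, 2026.

[11] L. Demanet and P. Hand, "Stable optimizationless recovery from phaseless linear measurements," *J. Fourier Anal. Appl.*, vol. 20, 2014.

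[12] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, vol. 14, 2014.

[13] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Inf. Inference*, vol. 5, 2016.

[14] S. Mendelson, "Learning without concentration," *J. ACM*, vol. 62, 2015.

[15] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case," *Syst. Control Lett.*, vol. 40, 2000.

[16] P. Benner and Z. Bujanović, "On the solution of large-scale algebraic Riccati equations by using low-dimensional invariant subspaces," *Linear Algebra Appl.*, vol. 488, 2016.

[17] A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette, "Fitting an ellipsoid to a quadratic number of random points," arXiv:2307.01181, 2024.

[18] T. Misiakiewicz and G. G. Wen, "The sharp SAT/UNSAT phase transition in random ellipsoid fitting," arXiv:2608.10184, 2026.

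[19] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu, "Sharp phase transition for ellipsoid fitting," arXiv:2608.12415, 2026.

[20] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Rev.*, vol. 38, 1996.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[23] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[24] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.
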